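# A Short Proof of Strong Consistency for the Distributed Randomized PageRank Algorithm of Lei and Chen

Claude

*Autonomous unpublished manuscript*

***Abstract*—The strong consistency of the stochastic approximation (SA) algorithm of Lei and Chen for PageRank is given a short, self-contained proof. The randomized matrices are assumed to be column-stochastic, with averages converging almost surely to a matrix whose only stationary probability vector is the PageRank vector. The proof rests on the fact that partial sums of nonnegative vectors are nondecreasing. It needs no SA theorem, Lyapunov function, summation by parts or spectral theory. When the randomized matrices share a positive damping factor, as in the schemes of Lei and Chen, a single norm inequality suffices, and it yields a necessary and sufficient condition for convergence.**

***Index Terms*—Distributed randomized PageRank algorithm, nonnegative matrices, stochastic approximation, strong consistency.**

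## I. INTRODUCTION

PageRank [1] orders the pages of the web by the stationary distribution of a random walk along hyperlinks. Because the web is very large, it is attractive to compute this distribution by letting a few randomly chosen pages communicate at each step.

The problem may be stated as follows [2]. Let $n\ge 2$ be the number of pages, $1_n$ the vector of ones, and $S_p^n$ the set of probability vectors in $\mathbb R^n$. Let $H$ be the link matrix, corrected at dangling nodes so that it is column-stochastic, i.e., all its columns lie in $S_p^n$. For a damping factor $\alpha\in(0,1]$, the PageRank vector $x^*$ is defined by

$$x^*=Mx^*,\quad x^*\in S_p^n,\qquad M=(1-\alpha)H+\frac{\alpha}{n}1_n1_n^T. \tag{1}$$

Every entry of $x^*$ is at least $\alpha/n$, and hence positive.

Distributed randomized algorithms for (1) were introduced by Ishii and Tempo [3]. Their almost sure convergence under independent randomization was proved in [4]. Lei and Chen [5] proposed the SA algorithm

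$$x(k+1)=x(k)+\frac1k\big(M_kx(k)-x(k)\big),\qquad x(1)\in S_p^n, \tag{2}$$

with random column-stochastic matrices $M_k$. Their main result [5, Theorem 3.3] derives $x(k)\to x^*$ a.s. from a law of large numbers for $\{M_k\}$, stated as A1 below. The proof invokes a general SA theorem [6, Theorem 2.2.3]. It requires a Lyapunov function, and a noise condition that is checked by summation by parts and an estimate of the increments of $x(k)$.

Linear SA with averaged coefficients also has a general theory, developed by Györfi [7], Walk and Zsidó [8], and Kouritzin [9], among others; see [10] for later results. The theorem of [5] can be deduced from [8] after locating the spectrum of the limit matrix on the zero-sum subspace. These works treat matrices with entries of either sign, and so cannot exploit the order structure of (2).

In this note that structure carries the whole proof. We subtract from $x(k)$ the largest multiple of $x^*$ that it asymptotically dominates. The remainder, multiplied by $k$, is nondecreasing up to an error $o(k)$. Unless the remainder tends to zero, it must therefore spread to all pages, which contradicts the choice of the multiple. Removing a common part and applying a minorization is Doeblin's classical idea, and the multiple is a Collatz–Wielandt ratio (see [11] for both). What is added here is the use of monotonicity to apply this idea when only the averages of the matrices are known. I have not found that argument in the literature.

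The note proceeds as follows. Section II gives the assumptions. The theorem of [5] is proved under A1 in Section III. Section IV gives a still shorter proof for matrices with a common damping factor. Two examples are presented in Section V, and Section VI concludes.

## II. RANDOMIZATION

A random process $\theta(k)$ selects the pages that communicate at time $k$ and determines the matrix $M_k$, which is denoted by $M_{\theta(k)}$ in [5]. Only the following property is needed.

**A1:** The matrices $M_k$ are column-stochastic,

$$\frac1k\sum_{i=1}^kM_i\xrightarrow[k\to\infty]{}\bar M\quad\text{a.s.},$$

and $x^*$ is the only vector in $S_p^n$ with $\bar Mx^*=x^*$.

This is condition A1 of [5], with uniqueness made explicit. Uniqueness is used in the proof in [5], where the fixed vectors of $\bar M$ are taken to be the multiples of $x^*$. It is automatic when $\bar M$ is positive, as it is for the schemes in [5], and it cannot be omitted (Example 1). We do not assume that $\bar M$ is positive or aperiodic, or that the $M_k$ are independent or Markovian.

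Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Inequalities between vectors or matrices, and the positive part $(\cdot)^+$, are entrywise. The relation $a(k)\ge b(k)+o(k)$ means $a(k)\ge b(k)+u(k)$ for some $u(k)$ with $u(k)/k\to0$. A column-stochastic matrix does not increase the norm, so

$$u(k)\to0\quad\Longrightarrow\quad\sum_{i=1}^kM_iu(i)=o(k). \tag{3}$$

## III. STRONG CONSISTENCY OF THE ALGORITHM

By (2), $kx(k+1)=(k-1)x(k)+M_kx(k)$. Hence $x(k)\in S_p^n$ for all $k$, and summing gives the averaged form of the algorithm, also noted in [5]:

$$kx(k+1)=\sum_{i=1}^kM_ix(i). \tag{4}$$

We first record the standard fact that A1 makes $\bar M$ irreducible. There is nothing to prove when $\bar M$ is positive.

**Lemma 3.1:** Assume A1 and set $Q=I+\bar M/2$. Then all entries of $Q^n$ are positive.

*Proof:* Fix $j$. Since $Q\ge I$, the support of the $j$th column of $Q^p$ is nondecreasing in $p$. So for some $p<n$ it is the same nonempty set $T$ for the exponents $p$ and $p+1$. Then $\bar M$ maps vectors supported in $T$ to vectors supported in $T$.

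Let $y$ equal $x^*$ on $T$ and zero elsewhere. As $\bar My\le\bar Mx^*=x^*$ and $\bar My$ vanishes off $T$, we have $\bar My\le y$. The two sides have the same sum, so $\bar My=y$. By uniqueness $y/\|y\|=x^*$, and thus $T=\{1,\dots,n\}$. ∎

**Theorem 3.2 ([5, Theorem 3.3]):** Under A1, for every $x(1)\in S_p^n$ the sequence defined by (2) satisfies $x(k)\to x^*$ a.s.

*Proof:* Fix a sample path on which the limit in A1 holds, and set

$$c=\min_j\,\liminf_{k\to\infty}\frac{x_j(k)}{x_j^*},\qquad d(k)=\big(x(k)-cx^*\big)^+ .$$

By the choice of $c$, we have $x(k)=cx^*+d(k)+o(1)$, and $\liminf_k d_r(k)=0$ for an index $r$ attaining the minimum. Summing the entries gives $\|d(k)\|\to1-c$. Thus $c\le1$, and it suffices to show that $c=1$.

By A1, $\sum_{i=1}^kM_ix^*=kx^*+o(k)$. Subtracting $c$ times this from (4) and using (3), we obtain

$$s(k):=\sum_{i=1}^kM_id(i)=k\,d(k+1)+o(k). \tag{5}$$

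The summands are nonnegative, so $s(k)$ is nondecreasing, and $\|s(k)\|=(1-c)k+o(k)$. By (5) there is a sequence $\varepsilon(i)\to0$ such that

$$d(i)=\frac{s(i-1)}{i-1}+\varepsilon(i)\ \ge\ \frac{s(k)}{2k}+\varepsilon(i),\qquad k<i\le2k .$$

Insert this bound into the last $k$ summands of $s(2k)$. By (3) and $\sum_{i=k+1}^{2k}M_i=k\bar M+o(k)$,

$$s(2k)\ \ge\ s(k)+\Big(\sum_{i=k+1}^{2k}M_i\Big)\frac{s(k)}{2k}+o(k)=Qs(k)+o(k). \tag{6}$$

Let $\delta>0$ be the smallest entry of $Q^n$. Applying (6) $n$ times gives

$$s(2^nk)\ \ge\ Q^ns(k)+o(k)\ \ge\ \delta(1-c)k\,1_n+o(k).$$

Since $s$ is nondecreasing, $s_r(m)\ge s_r(2^n\lfloor m/2^n\rfloor)$ for $m\ge 2^n$. Therefore, by (5),

$$0=\liminf_{m\to\infty}d_r(m+1)=\liminf_{m\to\infty}\frac{s_r(m)}{m}\ \ge\ 2^{-n}\delta(1-c),$$

and $c=1$. ∎

**Remark 3.3:** The main work in [5] is to control the noise $(M_i-\bar M)x(i)$, in which the matrix and the vector both vary with $i$. This term never appears above. The averaged matrices act only on $x^*$ and, in (6), on $s(k)$, and neither vector depends on the summation index. This is why no summation by parts and no increment estimate are needed.

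**Remark 3.4:** The proof in [5] uses the Lyapunov function $v(x)=x^T(x-\bar Mx)/2$ and takes its gradient to be $x-\bar Mx$. That formula requires $\bar M$ to be symmetric. The proof above does not depend on this step and applies to nonsymmetric $\bar M$ as well.

## IV. THE CASE OF A COMMON DAMPING FACTOR

The matrices constructed in [5] have more structure than A1 records.

**A2:** There are a constant $\hat\alpha\in(0,1]$ and column-stochastic matrices $H_k$ such that $M_k=(1-\hat\alpha)H_k+(\hat\alpha/n)1_n1_n^T$ for all $k$.

Such matrices contract zero-sum vectors, a familiar fact in the PageRank literature [2], [3]. Combined with (4), it gives the result at once.

**Theorem 4.1:** Assume A2 and let $x(1)\in S_p^n$. On each sample path, $x(k)\to x^*$ if and only if

$$\rho(k):=\frac1k\sum_{i=1}^kM_ix^*-x^*\xrightarrow[k\to\infty]{}0 .$$

In particular, A1 and A2 together imply $x(k)\to x^*$ a.s.

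*Proof:* Set $e(k)=x(k)-x^*$ and $L=\limsup_k\|e(k)\|\le2$. Since $1_n^Te(i)=0$, it follows from (4) and A2 that

$$\|e(k+1)-\rho(k)\|=\Big\|\frac1k\sum_{i=1}^kM_ie(i)\Big\|\le\frac{1-\hat\alpha}{k}\sum_{i=1}^k\|e(i)\|. \tag{7}$$

If $\rho(k)\to0$, then (7) gives $L\le(1-\hat\alpha)L$, so $L=0$. If $L=0$, then (7) gives $\rho(k)\to0$. ∎

**Remark 4.2:** Under A2 the averages of the matrices need not converge; only their action on $x^*$ matters. Conditions of the same form as $\rho(k)\to0$, together with a converse, appear in [10, Theorem 1] for symmetric matrices and step sizes $k^{-\chi}$, $0<\chi<1$. There the averages of the matrices are also assumed to converge in the sufficiency part.

## V. EXAMPLES

The first example shows that A1 must include uniqueness. The second shows that Theorem 3.2 covers schemes outside A2.

*Example 1:* Let $P$ be a column-stochastic matrix that fixes $x^*$ and another vector $y\in S_p^n$, for instance $P=I$. Take $M_k=P$ for all $k$ and $x(1)=y$. All parts of A1 other than uniqueness hold, but $x(k)=y$ for every $k$.

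*Example 2:* Trigger the pages one at a time in cyclic order. When page $j$ is triggered, let $M_k$ be the identity matrix with its $j$th column replaced by the $j$th column of $M$. Each $M_k$ has zero entries, so A2 fails. The averages converge to $\bar M=I+(M-I)/n$, which has the same fixed vectors as $M$. Hence A1 holds, and $x(k)\to x^*$ by Theorem 3.2.

## VI. CONCLUSIONS

The strong consistency theorem of Lei and Chen has been proved under A1 from the identity (4) and the nonnegativity of the matrices, without appeal to any outside convergence result. Under the damping condition A2, the proof reduces to the inequality (7), which also characterizes convergence.

The argument in Section III is qualitative, and its constant $2^{-n}\delta$ is far from sharp. It would be useful to know whether the same monotonicity gives good convergence rates for sparse randomizations.
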